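\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Rad}{\widehat{\mathfrak R}_{S_0}}
\DeclareMathOperator{\softmax}{softmax}

\title{Simplifying the Out-of-Distribution Generalization Analysis\\ of Chain-of-Thought Reasoning in LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-Thought (CoT) reasoning lets a model that was trained on single steps solve a multi-step task it has never seen. Liang, Yuan and Zhou quantified this out-of-distribution (OOD) ability. With $T$ steps, $k$ tokens per step and $n$ examples per step, the final-task risk is at most $\mathcal O(k)$ times the best summed step risk, plus an estimation term that is $\widetilde{\mathcal O}(k\sqrt{T/n})$ for Transformer decoders. We give a simpler, self-contained proof, with the same hypotheses and no loss in the stated bounds. The main new step is a direct proof of the empirical Rademacher bound. We turn the Rademacher average into the generalization gap one summand at a time, and convexity controls the exponential moment at each change. This one induction replaces both ghost-sample symmetrization and McDiarmid's inequality. A single threshold on the total loss then handles block and next-token decoding together, and a single grid replaces Dudley's entropy integral. We also recover the matching lower bound without a parity construction.
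\end{abstract}

\section{Introduction}

Large Language Models (LLMs) solve harder problems when they write out intermediate steps~\cite{wei}. One explanation is that such a Chain-of-Thought (CoT) breaks an unfamiliar problem into familiar transitions, all of which one predictor can learn. Liang, Yuan and Zhou~\cite{lyz} made this explanation precise. Their learner sees $n$ isolated examples of each of $T$ steps, never sees a whole trajectory, and minimizes the pooled empirical loss. Their main theorem states that, with probability at least $1-\delta$, the learned predictor $\widehat\psi$ has final-task risk
\begin{equation}
R_{\D}(F_{\widehat\psi})\le\frac{B_\ell k}{\log2}\left[\min_{\psi\in\Psi}\sum_{i=1}^TR_{\D_i}(\psi)+4T\Rad(\F)+6B_\ell\sqrt{\frac{2T\log(4/\delta)}{n}}\right].
\label{eq:source}
\end{equation}
Here $B_\ell$ bounds the loss and $\Rad(\F)$ is the empirical Rademacher complexity of the loss class on the pooled sample. The theorem covers both block prediction and Next-Token Prediction (NTP). For Transformer decoders the complexity term is $\widetilde{\mathcal O}(\sqrt{T/n})$.

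The proof in~\cite{lyz} has three parts. Two first-error arguments, one for blocks and one for tokens, reduce the final risk to step risks. Symmetrization and repeated use of McDiarmid's inequality compare these with empirical risks. Dudley's entropy integral evaluates the complexity. Standard practice can shorten the middle part, by applying McDiarmid's inequality directly to the gap minus twice the Rademacher average. This is the shortest earlier route we know. It still rests on two separate theorems, one proved by swapping the sample with an independent copy and the other by a martingale decomposition. We therefore ask:

\begin{center}
\emph{Can the full CoT generalization bound be obtained from elementary convexity,\\ without symmetrization, martingales or chaining?}
\end{center}

\paragraph{Contributions} We show that it can. Our Theorems~\ref{thm:decomp}, \ref{thm:rad} and~\ref{thm:ntp} and Corollaries~\ref{cor:ood}, \ref{cor:shift} and~\ref{cor:ntp} imply the statements with the same numbers in~\cite{lyz}, together with the decoder bounds in Eqs.~(4) and~(5) there.

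First, we prove the reduction to step risks by asking whether the total loss along the true trajectory is below $\log2$. This condenses the known first-error principle into a few lines that cover both kinds of predictor.

Second, we prove the Rademacher bound by one induction. This is the principal simplification, and we have not seen the argument elsewhere. It uses Jensen's inequality, Markov's inequality and the fact that the exponential function lies below its chords. Appendix~\ref{app:rad} contains all of it.

Third, we evaluate the decoder's complexity on one grid of parameters, using the same chord inequality. The resulting bound is also sharper than the stated bound of~\cite{lyz}. Table~\ref{tab:compare} summarizes what is removed, and Section~\ref{sec:related} credits the ideas we borrow.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
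\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Part & Liang, Yuan and Zhou~\cite{lyz} & This paper\\
\midrule
Reduction & Partition by the first wrong block; a second argument for the first wrong token & One threshold\\[2pt]
Deviation & Ghost sample and sign swapping; McDiarmid for the gap; McDiarmid for the complexity & One induction by convexity\\[2pt]
Capacity & Lipschitz estimate; covers of matrix balls at all scales; Dudley's integral & Lipschitz estimate; one grid\\
\bottomrule
\end{tabularx}
\end{table}

\section{Preliminaries}
\label{sec:pre}

\paragraph{Problem Setting}
Let $\mathcal V$ be a finite vocabulary of size $n_v\ge2$. A \emph{state} is a string of a fixed length $m_0$, and a \emph{block} is a string of length $k$. A task is a random trajectory $(z_0,\Delta z_1,\dots,\Delta z_T)$ consisting of a state and $T$ blocks. The true state $z_i$ is formed by the last $m_0$ tokens of $z_{i-1}\oplus\Delta z_i$. Let $\D$ be the law of $(z_0,\Delta z_T)$ and $\D_i$ the law of $(z_{i-1},\Delta z_i)$. In~\cite{lyz} the blocks come from a deterministic ground-truth rule, which we do not need to assume.

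A predictor $\psi\in\Psi$ assigns a probability vector $p_\psi(z,u)$ on $\mathcal V$ to each state $z$ and each string $u$ of length less than $k$. To decode a block from $z$, start with $u$ empty and, $k$ times, append an argmax of $p_\psi(z,u)$ to $u$, breaking ties by any fixed rule. Write $\psi(z)$ for the list of the $k$ probability vectors encountered. The model starts at $\widehat z_0=z_0$ and updates its state as above, using its own decoded blocks. Its final prediction is $F_\psi(z_0):=\psi(\widehat z_{T-1})$.

This description contains both models of~\cite{lyz}. Their \emph{block predictors} are those for which $p_\psi(z,u)$ depends on $u$ only through its length. Their \emph{next-token predictors} apply a language model to $z\oplus u$ (Section~\ref{sec:ntp}).

\paragraph{Notations}
Concatenation is written $\oplus$, and $y_{<r}$ is the string of the first $r-1$ tokens of $y$. The set $S_i$ holds $n$ draws from $\D_i$. All $N:=nT$ draws are independent, and we list them as $S_0=(X_1,\dots,X_N)$. For a bounded function class $\F$ and independent uniform signs $\sigma_j\in\{\pm1\}$,
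\[
\Rad(\F):=\frac1N\,\E_\sigma\sup_{f\in\F}\sum_{j=1}^N\sigma_jf(X_j).
\]
Every sample space is finite, so no measurability questions arise. We use one elementary estimate: if $|Y-\E Y|\le c$ and $\lambda>0$, then
\begin{equation}
\E e^{\lambda Y}\le e^{\lambda\E Y}\cosh(\lambda c)\le e^{\lambda\E Y+\lambda^2c^2/2}.
\label{eq:chord}
\end{equation}
For the first inequality, bound $e^{\lambda y}$ on $[-c,c]$ by its chord $\cosh(\lambda c)+(y/c)\sinh(\lambda c)$ and substitute $y=Y-\E Y$. For the second, compare power series.

\section{Theoretical Analysis: One Threshold and One Induction}
\label{sec:theory}

Section~\ref{sec:decomp} passes from the final task to the individual steps. Section~\ref{sec:rad} passes from the steps to the training sample.

\begin{assumption}[Clipped Cross-Entropy]
\label{ass:loss}
The token loss is $\ell(p,y):=-\log\max\{p_y,\epsilon_\ell\}$ for some $\epsilon_\ell\in(0,1/4)$. Its values lie in $[0,B_\ell]$, where $B_\ell:=\log(1/\epsilon_\ell)>\log4$.
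\end{assumption}

\begin{remark}
This is the loss of~\cite{lyz}. Taking a larger $B_\ell$ only weakens the statements below. The Euclidean Lipschitz constant $G_\ell$ of $p\mapsto\ell(p,y)$ is needed only to compare our bounds with theirs.
\end{remark}

\begin{definition}[Step Loss and Risks]
The loss of $\psi$ on a state $z$ with true block $y$ is
\[
f_\psi(z,y):=\frac1k\sum_{r=1}^k\ell\bigl(p_\psi(z,y_{<r}),y_r\bigr),\qquad \F:=\{f_\psi:\psi\in\Psi\}.
\]
Its mean under $\D_i$ is $R_{\D_i}(\psi)$, and its average over $S_i$ is $\widehat R_{S_i}(\psi)$. For a list $\widehat y$ of $k$ probability vectors put $\mathfrak L(\widehat y,y):=\frac1k\sum_r\ell(\widehat y_r,y_r)$. The final-task risk is $R_\D(F_\psi):=\E\,\mathfrak L(F_\psi(z_0),\Delta z_T)$.
\end{definition}

For a block predictor, $f_\psi(z,y)=\mathfrak L(\psi(z),y)$. For a next-token predictor, $f_\psi$ is the teacher-forced loss.

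\subsection{Error Decomposition via a Loss Threshold}
\label{sec:decomp}

\begin{theorem}[Error Decomposition]
\label{thm:decomp}
Under Assumption~\ref{ass:loss}, every predictor satisfies
\[
R_\D(F_\psi)\le\frac{B_\ell k}{\log2}\sum_{i=1}^TR_{\D_i}(\psi).
\]
\end{theorem}

\begin{remark}[Idea of Theorem~\ref{thm:decomp}]
Add up all $kT$ token losses along the true trajectory. A total below $\log2$ forces the model to reproduce that trajectory. Any larger total pays for the worst possible final loss. See Appendix~\ref{app:decomp}.
\end{remark}

\subsection{Rademacher Bounds via Interpolation}
\label{sec:rad}

\begin{theorem}[Pooled Rademacher Bound]
\label{thm:rad}
Under Assumption~\ref{ass:loss}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\psi\in\Psi}\left|\sum_{i=1}^T\bigl(R_{\D_i}(\psi)-\widehat R_{S_i}(\psi)\bigr)\right|\le U_\delta(\F):=2T\Rad(\F)+3B_\ell\sqrt{\frac{2T\log(2/\delta)}{n}}.
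\]
\end{theorem}

\begin{remark}[Idea of Theorem~\ref{thm:rad}]
Inside the supremum that defines $2N\Rad(\F)$, replace the terms $2\sigma_jf(X_j)$ by $\E f(X_j)-f(X_j)$, one after another. By convexity, the $j$-th replacement does not increase the mean over $X_j$, whatever the other examples are. Because this comparison holds for each value of the other examples, Eq.~\eqref{eq:chord} turns it into a comparison of exponential moments. No separate concentration step remains. See Appendix~\ref{app:rad}.
\end{remark}

Let $\widehat\psi$ minimize $\sum_i\widehat R_{S_i}$ over $\Psi$, and let $\psi^\star$ minimize $\sum_iR_{\D_i}$. The two theorems combine to give Eq.~\eqref{eq:source} for this empirical risk minimizer (ERM), with $\log(2/\delta)$ in place of $\log(4/\delta)$.

\begin{corollary}[OOD Generalization Bound]
\label{cor:ood}
Under Assumption~\ref{ass:loss}, with probability at least $1-\delta$, for all $\psi\in\Psi$,
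\[
R_\D(F_\psi)\le\frac{B_\ell k}{\log2}\Bigl[\sum_{i=1}^T\widehat R_{S_i}(\psi)+U_\delta(\F)\Bigr],
\qquad
R_\D(F_{\widehat\psi})\le\frac{B_\ell k}{\log2}\Bigl[\sum_{i=1}^TR_{\D_i}(\psi^\star)+2U_\delta(\F)\Bigr].
\]
\end{corollary}

\begin{remark}[Tightness of Corollary~\ref{cor:ood}]
Liang, Yuan and Zhou use a parity task with $T\equiv1\pmod4$ to show that the ERM can have expected excess risk $\Omega(\min\{1,\sqrt{T/n}\})$. Appendix~\ref{app:lower} obtains this for every $T\ge2$ from independent bits and two constant predictors. The upper bounds do not use that appendix.
\end{remark}

The training examples may also come from laws other than the $\D_i$.

\begin{corollary}[Shifted Step Distributions]
\label{cor:shift}
Suppose that $S_i$ is drawn from a law $Q_i$, and put $\operatorname{disc}_\F(\D_i,Q_i):=\sup_\psi|R_{\D_i}(\psi)-R_{Q_i}(\psi)|$. Then Corollary~\ref{cor:ood} holds with $U_\delta(\F)+\sum_{i=1}^T\operatorname{disc}_\F(\D_i,Q_i)$ in place of $U_\delta(\F)$.
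\end{corollary}

Appendix~\ref{app:cor} proves both corollaries.

\section{Specific Analysis: Next-Token Prediction with One Grid}
\label{sec:ntp}

Section~\ref{sec:theory} already allows a token to depend on the earlier tokens of its block, so NTP needs no second reduction. It remains to bound the complexity of the decoder.

\subsection{Problem Formulation}

A language model is a composition $g\circ h$ of a representation $h\in\mathcal H$ and a prediction head $g\in\mathcal G$. A training record $X=z\oplus y$ has length $m$, so $m_0=m-k$. Define the predictor $\psi_{g,h}$ by $p_{\psi_{g,h}}(z,u):=g(h(z\oplus u))$. Its step loss is the target-token loss of~\cite{lyz}. Following their notation, we write $\mathcal Q_k$, $R^k_{\D_i}$ and $\widehat R^k_{S_i}$ for $\F$, $R_{\D_i}$ and $\widehat R_{S_i}$ in this case.

Appendix~\ref{app:ntp} specifies the decoder, which has $L$ layers, $H$ heads, width $d$ and $\Theta$ trainable parameters. With the fixed norm and normalization constants $B_*,G_\pi,C_\pi$ of Assumption~\ref{ass:arch}, set
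\begin{equation}
c_*:=\bigl\lceil\max\{2B_*,G_\pi,C_\pi\}\bigr\rceil,\qquad \kappa:=c_*Hd,\qquad \Lambda:=\log N+20L\log\kappa.
\label{eq:const}
\end{equation}

\subsection{Main Theoretical Results}

\begin{theorem}[Target-Token Deviation and Capacity]
\label{thm:ntp}
Under Assumption~\ref{ass:loss}, with probability at least $1-\delta$,
\[
\sup_{g\in\mathcal G,\,h\in\mathcal H}\left|\sum_{i=1}^T\bigl(R^k_{\D_i}(\psi_{g,h})-\widehat R^k_{S_i}(\psi_{g,h})\bigr)\right|\le U_\delta(\mathcal Q_k).
\]
If Assumption~\ref{ass:arch} also holds, then for every sample
\begin{equation}
\Rad(\mathcal Q_k)\le2B_\ell\sqrt{\Theta\Lambda/N}.
\label{eq:cap}
\end{equation}
\end{theorem}

\begin{corollary}[Final-Task Risk of the NTP Minimizer]
\label{cor:ntp}
Under Assumption~\ref{ass:loss}, with probability at least $1-\delta$,
\[
R_\D(F_{\widehat\psi})\le\frac{B_\ell k}{\log2}\left[\sum_{i=1}^TR^k_{\D_i}(\psi^\star)+4T\Rad(\mathcal Q_k)+6B_\ell\sqrt{\frac{2T\log(2/\delta)}{n}}\right].
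\]
Under Assumption~\ref{ass:arch}, the middle term in the bracket is at most $8B_\ell\sqrt{T\Theta\Lambda/n}$.
\end{corollary}

\subsection{Discussion of the Final Bound}

\paragraph{Recovering the original statement.}
The decoder bounds of~\cite{lyz} are written in terms of $G_\ell$ and
\[
\tau=\log\Bigl(1+\Bigl(\sum_{l=1}^LB_l^2\Bigr)\prod_{l=1}^LG_\pi^2(B_l^2+1)\bigl(e^{C_l}B_l^2H\sqrt N\,md+1\bigr)\Bigr),
\]
where $B_l\ge1$ and $C_l\ge0$ bound the weights and attention scores of layer $l$. Each factor of the product is at least $2Hd\sqrt N$, so $\tau\ge L\log(2Hd)+\frac12\log N$. Since $c_*\ge2$, we have $\log\kappa\le\log_2(c_*)\log(2Hd)$, and hence $\Lambda\le20\log_2(c_*)\,\tau$. Moreover, two vertices of the simplex are at distance $\sqrt2$ and have losses $0$ and $B_\ell$, so $B_\ell\le\sqrt2G_\ell$. Equation~\eqref{eq:cap} therefore gives
\[
\Rad(\mathcal Q_k)\le13\sqrt{\log_2c_*}\;G_\ell\sqrt{\Theta\tau/N}.
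\]
This implies their Eq.~(4), namely $\Rad(\mathcal Q_k)\lesssim G_\ell\sqrt{\Theta dH\tau/N}+G_\ell\sqrt{dn_v/N}$ with a constant depending only on $B_*,G_\pi,C_\pi$. Substituting into Corollary~\ref{cor:ntp} gives their Eq.~(5).

\paragraph{Why one scale suffices.}
A single grid costs a term $\log N$ that chaining avoids. The stated bound already contains this term inside $\tau$, so chaining is not needed to prove it.

\paragraph{Clipping and context length.}
Equation~\eqref{eq:cap} has $B_\ell=\log(1/\epsilon_\ell)$ where the original has $G_\ell$, which is at least of order $1/\epsilon_\ell$. It depends on $m$ only through $\Theta$, and it does not involve the $C_l$. That the factor $dH$ and the vocabulary term can be dropped was already observed in the appendix of~\cite{lyz}.

\section{Further Related Work}
\label{sec:related}

\paragraph{CoT Theoretical Analysis}
The setting and the results reproved here are due to Liang, Yuan and Zhou~\cite{lyz}, as is the use of the $\log2$ cost of a wrong argmax in this setting. That a learner follows its teacher until its first mistake is familiar from imitation learning~\cite{ross} and from autoregressive learning~\cite{joshi,altabaa}. Our proof of Theorem~\ref{thm:decomp} is a shorter arrangement of these two facts. Sample complexity under realizable, whole-trajectory supervision is studied in~\cite{joshi,hanneke,li26,altabaa}. Zhang et al.~\cite{zhang} decompose reasoning risk and control the drift of the trajectory under stability assumptions.

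\paragraph{Rademacher Bounds}
For identically distributed data, Theorem~\ref{thm:rad} is classical~\cite{kolt,bm}. Its usual proof~\cite{ssbd} combines symmetrization~\cite{gz} with bounded differences~\cite{mcd}. Panchenko's comparison~\cite{panchenko} and exponential symmetrization~\cite{dupuis} offer other routes to tail bounds, and both introduce an independent copy of the sample. Our interpolating quantity has the shape of the Rademacher relaxations that Rakhlin, Shamir and Sridharan~\cite{rss} use to design online algorithms. Changing one summand at a time goes back to Lindeberg and is also how the contraction lemma is proved~\cite{ssbd}. Equation~\eqref{eq:chord} is the symmetric case of Hoeffding's lemma~\cite{hoeffding}. Our contribution is to make the replacement inside the exponential moment, with the empirical complexity already subtracted.

\paragraph{Decoder Capacity}
The architecture follows~\cite{li25,lyz}. Combining parameter counting with a Lipschitz estimate is standard~\cite{long} and is also the approach of~\cite{lyz}. We take the largest-row norm and the softmax estimate from Edelman et al.~\cite{edelman}, and the finite-class calculation from Massart~\cite{massart}; both are proved again below. Other Transformer bounds, under different hypotheses, appear in~\cite{trauger,kong}.

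\section{Conclusion and Future Work}

The OOD guarantee for CoT follows from a threshold, an induction and a grid. The induction uses only independence and boundedness, so it also gives a short proof of the classical empirical Rademacher bound.

\paragraph{Limitations \& Future Work}
We keep the model of~\cite{lyz}, with greedy decoding, a clipped loss and independent records, and we do not revisit its experiments. The decoder bound still needs a layer-by-layer Lipschitz calculation, whose exponents we have not optimized. It would be useful to know whether a variance-sensitive version of the induction gives fast rates as directly.

\begin{thebibliography}{99}\small
\bibitem{wei} J.~Wei et al. Chain-of-thought prompting elicits reasoning in large language models. \emph{NeurIPS}, 2022.
\bibitem{lyz} N.-J.~Liang, X.-T.~Yuan and P.~Zhou. Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438, 2026.
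\bibitem{ross} S.~Ross and J.~A.~Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem{joshi} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz and N.~Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.
\bibitem{altabaa} A.~Altabaa, J.~Lafferty and O.~Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
\bibitem{hanneke} S.~Hanneke, I.~Mehalel and S.~Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
\bibitem{li26} Z.~Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
\bibitem{zhang} Y.~Zhang, Z.~Dong, T.~Cesari and Y.~Mao. On the cost and benefit of chain of thought: A learning-theoretic perspective. arXiv:2605.21260, 2026.
\bibitem{kolt} V.~Koltchinskii. Rademacher penalties and structural risk minimization. \emph{IEEE Transactions on Information Theory}, 47, 2001.
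\bibitem{bm} P.~L.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}, Chapter~26. Cambridge University Press, 2014.
\bibitem{gz} E.~Gin\'e and J.~Zinn. Some limit theorems for empirical processes. \emph{Annals of Probability}, 12, 1984.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{panchenko} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Annals of Probability}, 31, 2003.
\bibitem{dupuis} B.~Dupuis, P.~Viallard, G.~Deligiannidis and U.~Simsekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. arXiv:2404.17442, 2024.
\bibitem{rss} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
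\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem{li25} Z.~Li, X.~Jiang, L.~Liu, X.~Zhang, H.~Chen and F.~Zheng. On the generalization ability of next-token-prediction pretraining. \emph{ICML}, 2025.
\bibitem{long} P.~M.~Long and H.~Sedghi. Generalization bounds for deep convolutional neural networks. \emph{ICLR}, 2020.
\bibitem{edelman} B.~L.~Edelman, S.~Goel, S.~Kakade and C.~Zhang. Inductive biases and variable creation in self-attention mechanisms. \emph{ICML}, 2022.
\bibitem{massart} P.~Massart. Some applications of concentration inequalities to statistics. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 9, 2000.
\bibitem{trauger} J.~Trauger and A.~Tewari. Sequence length independent norm-based generalization bounds for transformers. arXiv:2310.13088, 2023.
\bibitem{kong} I.~Kong, N.~Dexheimer and J.~Schmidt-Hieber. Generalization bounds for transformer-based next-token prediction in a language model. arXiv:2606.13280, 2026.
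\end{thebibliography}

\appendix

\section{Supplementary Details on the NTP Setting}
\label{app:ntp}

\subsection{Decoder Architecture}

On an input $x$ of length $s\le m$, the decoder starts from $Z_0=\mathrm{OneHot}(x)W_e+(W_p)_{1:s}\in\mathbb R^{s\times d}$. Each layer $l=1,\dots,L$ has its own weights. For heads $a=1,\dots,H$ and $d_k=d/H\ge1$, it computes
\begin{gather*}
Q_a=Z_{l-1}W_a^Q,\qquad K_a=Z_{l-1}W_a^K,\qquad V_a=Z_{l-1}W_a^V,\\
\mathrm{Attn}_a=\softmax\bigl(Q_aK_a^\top/\sqrt{d_k}+M\bigr)V_a,\\
Y_l=\mathrm{Norm}_1\Bigl(\sum_{a=1}^H\mathrm{Attn}_aW_a^O+Z_{l-1}\Bigr),\qquad
Z_l=\mathrm{Norm}_2\bigl(\phi(Y_lW_{F1})W_{F2}+Y_l\bigr).
\end{gather*}
The causal mask $M$ restricts the softmax in row $t$ to positions at most $t$. The output $g(h(x))$ is the softmax of the last row of $Z_LW_P$.

\subsection{Derivation of the Capacity Bound}
\label{app:cap}

We need only the following part of Assumption~2 of~\cite{lyz}.

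\begin{assumption}[Bounded Weights and Normalization]
\label{ass:arch}
Every weight matrix has Frobenius norm at most $B_*$, where $B_*\ge1$. The normalizations are fixed maps applied to each row. They are $G_\pi$-Lipschitz in Euclidean norm, where $G_\pi\ge1$, and their outputs have norm at most $C_\pi\sqrt d$. The activation $\phi$ is $1$-Lipschitz and $\phi(0)=0$.
\end{assumption}

Let $q_\theta\in\mathcal Q_k$ be the step loss of the model with trainable parameters $\theta\in\mathbb R^\Theta$.

\begin{lemma}[Dependence on the Parameters]
\label{lem:lip}
For any two models in the class and any record $X$,
\[
|q_\theta(X)-q_{\theta'}(X)|\le\kappa^{19L}\|\theta-\theta'\|_2.
\]
\end{lemma}

\begin{proof}
Put $\eta=\|\theta-\theta'\|_2$ and run both models on the same input. Let $\|A\|$ be the largest Euclidean norm of a row of $A$. Let $\partial A=\|A-A'\|$ be the difference between the two runs. By Eq.~\eqref{eq:const}, each of $2$, $H$, $G_\pi$, $\|Y_l\|$ and $\|Z_l\|$ is at most $\kappa$, including $\|Z_0\|\le2B_*$. For a weight matrix $W$,
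\[
\|AW\|\le\kappa\|A\|,\qquad \partial(AW)\le\kappa\,\partial A+\|A\|\eta.
\]
If $p=\softmax(u+tw)$, then $\bigl|\frac{d}{dt}\log p_y\bigr|=|w_y-\langle p,w\rangle|\le2\|w\|_\infty$, and so $\|\frac{d}{dt}p\|_1\le2\|w\|_\infty$. Hence adding $w$ to the scores changes each log-probability by at most $2\|w\|_\infty$, and changes the probability vector by at most $2\|w\|_\infty$ in $\ell_1$.

Suppose that $\eta\le\xi$ and $\partial Z_{l-1}\le\xi$. Each row of $\mathrm{Attn}_a$ is a convex combination of rows of $V_a$, so these rules give, in order:
\[
\begin{array}{lll}
\text{quantity}&\text{norm at most}&\text{difference at most}\\ \hline
Q_a,\ K_a,\ V_a&\kappa^2&2\kappa\xi\\
\text{an unmasked attention score}&&4\kappa^3\xi\\
\text{a row of attention weights, in }\ell_1&1&8\kappa^3\xi\\
\mathrm{Attn}_a&\kappa^2&(8\kappa^5+2\kappa)\xi\le9\kappa^5\xi\\
Y_l&\kappa&\kappa\bigl(H(9\kappa^6+\kappa^2)+1\bigr)\xi\le10\kappa^8\xi\\
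\phi(Y_lW_{F1})&\kappa^2&(10\kappa^9+\kappa)\xi\le11\kappa^9\xi\\
Z_l&\kappa&\kappa(11\kappa^{10}+\kappa^2+10\kappa^8)\xi\le\kappa^{15}\xi.
\end{array}
\]
Since $\partial Z_0\le2\eta$, we get $\partial Z_L\le2\kappa^{15L}\eta$ and $\partial(Z_LW_P)\le3\kappa^{15L+1}\eta$. Each token loss $\min\{-\log p_y,B_\ell\}$ therefore changes by at most $6\kappa^{15L+1}\eta\le\kappa^{19L}\eta$. So does their average.
\end{proof}

\begin{proof}[Derivation of Eq.~\eqref{eq:cap}]
All parameter vectors lie in $[-\kappa/2,\kappa/2]^\Theta$. Cut each side of this cube into $J=N\kappa^{20L}=e^\Lambda$ equal parts, and choose one model of the class from each cell that contains one. Let $\mathcal Q'$ be the set of their losses, so $|\mathcal Q'|\le e^{\Theta\Lambda}$. A cell has diameter $\kappa\sqrt\Theta/J$. By Lemma~\ref{lem:lip}, every member of $\mathcal Q_k$ is uniformly within $\sqrt\Theta/N$ of a member of $\mathcal Q'$. Jensen's inequality and Eq.~\eqref{eq:chord} give
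\[
e^{\lambda N\Rad(\mathcal Q')}\le\sum_{q\in\mathcal Q'}\prod_{j=1}^N\E_\sigma e^{\lambda\sigma_jq(X_j)}\le e^{\Theta\Lambda+N\lambda^2B_\ell^2/2}.
\]
Take logarithms and choose $\lambda=B_\ell^{-1}\sqrt{2\Theta\Lambda/N}$. Since $B_\ell>1$ and $\Lambda>4$,
\[
\Rad(\mathcal Q_k)\le B_\ell\sqrt{2\Theta\Lambda/N}+\sqrt\Theta/N\le2B_\ell\sqrt{\Theta\Lambda/N}.\qedhere
\]
\end{proof}

\section{Technical Appendices}

\subsection{Proof of Theorem~\ref{thm:decomp} (Error Decomposition)}
\label{app:decomp}

\begin{proof}
Fix a true trajectory, and let $W=k\sum_{i=1}^Tf_\psi(z_{i-1},\Delta z_i)$ be the sum of its $kT$ nonnegative token losses. We claim that
\[
\mathfrak L(F_\psi(z_0),\Delta z_T)\le\frac{B_\ell}{\log2}\,W.
\]
If $W\ge\log2$, this holds because the left side is at most $B_\ell$. If $W<\log2$, every true token has probability above $1/2$ in its true context, and so is the unique argmax there. Decoding then reproduces the trajectory token by token, and the left side equals $f_\psi(z_{T-1},\Delta z_T)\le W\le B_\ell W/\log2$. Taking expectations proves the theorem.
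\end{proof}

\subsection{Proof of Theorem~\ref{thm:rad} (Pooled Rademacher Bound)}
\label{app:rad}

\begin{proof}
We use only that $X_1,\dots,X_N$ are independent and that each $f\in\F$ takes values in $[0,B_\ell]$. For $0\le j\le N$ define
\[
A_j:=\E_\sigma\sup_{f\in\F}\Bigl[\sum_{a\le j}\bigl(\E f(X_a)-f(X_a)\bigr)+\sum_{a>j}2\sigma_af(X_a)\Bigr],\qquad\Phi_j:=A_j-A_0.
\]
Thus $A_0=2N\Rad(\F)$ and $A_N=n\sup_\psi\sum_i(R_{\D_i}(\psi)-\widehat R_{S_i}(\psi))$. Let $\E_j$ denote expectation over $X_j$ with all other examples fixed.

We first check that $\E_j\Phi_j\le\E_j\Phi_{j-1}$. Fix all examples and signs except the $j$-th, and let $c_f$ be the sum of the terms with $a\ne j$. The function $\varphi(v)=\sup_f(c_f+v_f)$ is convex. With $v=(f(X_j))_{f\in\F}$, two uses of convexity give
\[
\E_j\varphi(\E_jv-v)\le\tfrac12\varphi(2\E_jv)+\tfrac12\E_j\varphi(-2v)\le\E_j\bigl[\tfrac12\varphi(2v)+\tfrac12\varphi(-2v)\bigr].
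\]
Averaged over the other signs, the left side is $\E_jA_j$ and the right side is $\E_jA_{j-1}$, as required.

Changing $X_j$ moves $A_j$ by at most $B_\ell$ and $A_0$ by at most $2B_\ell$. Hence $|\Phi_j-\E_j\Phi_j|\le c:=3B_\ell$. For $\lambda>0$, apply Eq.~\eqref{eq:chord}, then the comparison just proved, then Jensen's inequality:
\begin{equation}
\E_je^{\lambda\Phi_j}\le e^{\lambda^2c^2/2}\,e^{\lambda\E_j\Phi_j}\le e^{\lambda^2c^2/2}\,e^{\lambda\E_j\Phi_{j-1}}\le e^{\lambda^2c^2/2}\,\E_je^{\lambda\Phi_{j-1}}.
\label{eq:step}
\end{equation}
Take full expectations. Since $\Phi_0=0$, induction gives $\E e^{\lambda\Phi_N}\le e^{N\lambda^2c^2/2}$.

For $t=c\sqrt{2N\log(2/\delta)}$ and $\lambda=t/(Nc^2)$, Markov's inequality now yields $\Pr(A_N>A_0+t)\le\delta/2$. As $(A_0+t)/n=U_\delta(\F)$, this is one side of the theorem. For the other side, use the class $\{B_\ell-f:f\in\F\}$. Its deviations have the opposite sign, and its Rademacher complexity is the same because the signs are symmetric. Adding the two failure probabilities completes the proof.
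\end{proof}

\subsection{Proof of Corollaries~\ref{cor:ood} and~\ref{cor:shift}}
\label{app:cor}

\begin{proof}
Corollary~\ref{cor:ood} is the case $Q_i=\D_i$. Write $R=\sum_iR_{\D_i}$, $\widehat R=\sum_i\widehat R_{S_i}$ and $U=U_\delta(\F)+\sum_i\operatorname{disc}_\F(\D_i,Q_i)$. By Theorem~\ref{thm:rad} for the laws $Q_i$ and the triangle inequality, $|R-\widehat R|\le U$ on all of $\Psi$ with probability at least $1-\delta$. On this event $R(\psi)\le\widehat R(\psi)+U$ for every $\psi$, and
\[
R(\widehat\psi)\le\widehat R(\widehat\psi)+U\le\widehat R(\psi^\star)+U\le R(\psi^\star)+2U.
\]
Insert these two bounds into Theorem~\ref{thm:decomp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ntp} and Corollary~\ref{cor:ntp}}

\begin{proof}
Their first assertions are Theorem~\ref{thm:rad} and Corollary~\ref{cor:ood} for $\Psi=\{\psi_{g,h}:g\in\mathcal G,\ h\in\mathcal H\}$. Equation~\eqref{eq:cap} was proved in Appendix~\ref{app:cap}. Multiplying it by $4T$ and using $N=nT$ gives the last assertion of the corollary.
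\end{proof}

\subsection{Tightness of the Estimation Term}
\label{app:lower}

\begin{proposition}[One Biased Step Suffices]
For all $T\ge2$ and $n\ge1$ there is a binary task with $k=1$, a deterministic ground-truth rule and a class of two predictors such that every ERM satisfies
\begin{align*}
\E\Bigl[R_\D(F_{\widehat\psi})-\min_{\psi\in\Psi}R_\D(F_\psi)\Bigr]
&=\E\sum_{i=1}^T\bigl(R_{\D_i}(\widehat\psi)-R_{\D_i}(\psi^\star)\bigr)\\
&\ge\frac{\log3}{32}\min\Bigl\{1,\sqrt{\frac{T-1}{n}}\Bigr\}.
\end{align*}
\end{proposition}

\begin{proof}
As in~\cite{lyz}, we make the ERM a majority vote. Put $\beta=\frac18\min\{1,\sqrt{(T-1)/n}\}$. Let $z_0=(u_1,\dots,u_T)$ consist of independent bits, all fair except that $\Pr(u_T=1)=\frac12+\beta$. The true rule copies the first token of the state, so $\Delta z_i=u_i$. For $s\in\{0,1\}$, let $\psi_s$ ignore its input and give probability $3/4$ to the token $s$.

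The two predictors have equal risk at each step $i<T$, and $R_\D(F_{\psi_s})=R_{\D_T}(\psi_s)$. Both excess risks therefore equal $0$ for $\psi_1$ and $2\beta\log3$ for $\psi_0$. The ERM selects $\psi_0$ whenever more than half of the $N$ labels are zero, so it suffices to show that this event has probability at least $1/8$.

If all labels were fair, its probability would be at least $1/4$, by symmetry and because a tie has probability at most $1/2$. Now bias the $n$ labels of step $T$ one at a time. Each change lowers the probability by $\beta$ times the chance that the other labels sum to one particular value. These include $M=n(T-1)$ independent fair bits, so that chance is at most
\[
2^{-M}\binom{M}{\lfloor M/2\rfloor}=\prod_{j=1}^{\lceil M/2\rceil}\frac{2j-1}{2j}\le\prod_{j=1}^{\lceil M/2\rceil}\sqrt{\frac{2j-1}{2j+1}}\le\frac1{\sqrt M}.
\]
The remaining probability is at least $\frac14-n\beta/\sqrt M\ge\frac18$.
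\end{proof}

\end{document}
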